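# A Short Proof that Addition Masks Connect Bounded Matrices with Equal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** An addition mask changes four entries of a matrix and preserves its row and column sums. Ojala, Vuokko, Kallio, Haiminen and Mannila use masks to randomize real-valued data. Their main irreducibility theorem states that two matrices with entries in $[0,1]$ and the same row and column sums are connected by masks that keep all entries in $[0,1]$. We give a short proof that rests on one identity between column sums. The proof is constructive, and shows that for $m\times n$ matrices at most $(m-1)(n-1)(m/2+1/s)$ masks of size at most $s>0$ are needed.

**Keywords:** real-valued matrix; fixed margins; addition mask; irreducibility; Markov chain Monte Carlo

## 1. INTRODUCTION

A pattern found in a data matrix can be tested by comparing the data with random matrices that have the same margins, i.e., the same row and column sums. Such matrices are often generated by a random walk made of small local changes. It is then natural to ask whether the walk can reach every matrix with these margins.

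Ojala *et al.* [1] study this question for real-valued data scaled to $[0,1]$. Theorem 4 of Ref. [1], the most demanding of their theoretical results, gives a positive answer for the local modification `Mask`. The difficulty comes from the bounds: an entry equal to 0 or 1 may block the very change that we want to make.

In this paper, we prove that theorem by working on the initial matrix and the target matrix together. Adding two column-sum equations shows that one of the two matrices always has enough room to remove a disagreement from the first row completely. The theorem then follows by induction on the rows. No earlier result is used.

Section 2 reviews related work. Section 3 defines the modification and gives an example. Section 4 contains the proof, a bound on the number of steps, and a comparison with earlier arguments. We conclude in Section 5.

## 2. RELATED WORK

For 0–1 matrices, the corresponding result is the interchange theorem of Ryser [2]. Rapallo and Yoshida [3] prove connectivity for integer tables with positive upper bounds on the cells. Hara and Takemura [4] derive Ryser's theorem by splitting the difference of two tables into alternating cycles and then reducing the distance between the tables. These results concern finite state spaces, where every strictly decreasing process stops. For arbitrary real entries, the only earlier proof we know is that of Ref. [1]. Masks have also been studied under the name $\delta$-swaps [5].

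We borrow three ideas. Modifying whichever of two tables is more convenient is standard in the distance-reduction method of Takemura and Aoki [6], and it is used in Ref. [4]. Settling one row or column and then deleting it is a classical device for matrices with fixed margins [2,7]. Moving weight from a larger entry to a smaller one is the transfer operation of majorization theory [8], which Krause [9] used to prove the Gale–Ryser theorem. Our contribution is to combine these ideas through Equation (1) below, which guarantees room for a whole correction at once.

## 3. ADDITION MASKS

### 3.1. Definitions

A *mask* with parameter $\alpha\in\mathbb R$ adds

$$
\begin{pmatrix}-\alpha&+\alpha\\ +\alpha&-\alpha\end{pmatrix}
$$

to the four entries at the intersections of two distinct rows and two distinct columns. Its *size* is $|\alpha|$. A mask preserves the margins, and we call it *admissible* if the matrix lies in $[0,1]^{m\times n}$ both before and after it. The modification `Mask` of Ref. [1] uses admissible masks of size at most a fixed scale $s>0$. As in Ref. [1], a matrix is *reachable* from another if some finite sequence of these modifications leads to it.

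### 3.2. Example

The following matrices have the same margins:

$$
A=\begin{pmatrix}1&0&0\\1&1&0\\0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}0&1&0\\1&0&1\\1&0&0\end{pmatrix}.
$$

To make their first rows agree, we would like to move weight from $A_{11}$ to $A_{12}$. No admissible mask does this, since it would have to increase $A_{21}=1$ or decrease $A_{32}=0$. The opposite correction in $B$ is possible, however, using rows 1 and 3. The proof below shows that one of the two corrections is always available, if we may spread it over several rows.

## 4. ANALYSIS OF THE MASKS

### 4.1. Irreducibility

**THEOREM 1** (Theorem 4 of Ref. [1]): Let $s>0$, and let $A,B\in[0,1]^{m\times n}$ have the same row and column sums. Then $B$ is reachable from $A$ by finitely many admissible masks of size at most $s$.

**PROOF 1:** We may ignore $s$, because by convexity of $[0,1]$ an admissible mask can be cut into equal admissible masks of size at most $s$. Since masks can be undone, we may apply them to either matrix. It is enough to make the first rows equal: we can then delete that row and use induction on $m$, the case $m=1$ being trivial.

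Suppose that the first rows differ. As their sums are equal, there are columns $j$ and $k$ with

$$
\delta=\min(A_{1j}-B_{1j},\;B_{1k}-A_{1k})>0 .
$$

The column sums of $A$ and $B$ agree, so

$$
\sum_{i>1}(A_{ik}-A_{ij})+\sum_{i>1}(B_{ij}-B_{ik})
=(A_{1j}-B_{1j})+(B_{1k}-A_{1k})\ \ge\ 2\delta. \tag{1}
$$

Exchanging $(A,j)$ with $(B,k)$ preserves $\delta$ and exchanges the two sums on the left, so we may assume that the first sum is at least $\delta$. Hence we can write

$$
\delta=t_2+\dots+t_m\qquad\text{with}\qquad 0\le t_i\le\max(A_{ik}-A_{ij},\,0).
$$

For $i=2,\dots,m$ in turn, apply to $A$ the mask that moves the amount $t_i$ from $A_{1j}$ to $A_{1k}$ and from $A_{ik}$ to $A_{ij}$.

These masks are admissible. In row $i$, both entries stay between the old values of $A_{ij}$ and $A_{ik}$. In row 1, both entries move by a total of $\delta$ toward the corresponding entries of $B$, and so do not pass them.

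Afterwards $A_{1j}=B_{1j}$ or $A_{1k}=B_{1k}$, and the first row is unchanged outside columns $j$ and $k$. Thus the first rows differ in fewer positions than before, and finitely many such rounds make them equal. □

### 4.2. Number of Steps

The construction also gives an explicit bound.

**THEOREM 2:** Under the assumptions of Theorem 1, at most $(m-1)(n-1)(m/2+1/s)$ masks are needed.

**PROOF 2:** Two rows with equal sums cannot differ in exactly one position, so each row $r<m$ takes at most $n-1$ rounds. The masks of one round have sizes $t_{r+1},\dots,t_m$ with sum $\delta\le1$. Cutting them to size at most $s$ gives $\sum_i\lceil t_i/s\rceil\le m-r+1/s$ masks. The total is therefore at most

$$
(n-1)\sum_{r=1}^{m-1}\Big(m-r+\frac1s\Big)=(m-1)(n-1)\Big(\frac m2+\frac1s\Big). \qquad\square
$$

### 4.3. Comparison of the Proofs

The argument of Ref. [1] uses two measures of progress: the $L_1$ distance to the target, and the number of entries equal to 0 or 1. It assumes that no mask makes progress, and grows a staircase of forced entries until a row or column sum is contradicted. This shows that the process cannot get stuck. However, a real-valued distance can decrease infinitely often, so a further argument is needed to show that the target is reached in finitely many steps. That argument is not given in Ref. [1].

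Proof 1 replaces the staircase by Equation (1), which involves only two columns. It treats entries equal to 0 or 1 like all others, and needs no cycle decomposition of the kind used in Ref. [4]. Termination is immediate, because the quantity that decreases is a number of positions.

## 5. CONCLUDING REMARKS

We have given a short constructive proof that addition masks connect all matrices in $[0,1]^{m\times n}$ with given margins, together with a bound on the number of masks. The result concerns reachability only, and does not bound the mixing time of the random walk.

The same proof covers the binary case. If $A$ and $B$ are 0–1 matrices, then $\delta=1$ in every round, and we can take one $t_i$ equal to 1 and the others equal to 0. Each round is then a single interchange, and we recover Ryser's theorem [2].
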